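# Estimated importance weights for Metropolis–Hastings algorithms: general state spaces, a counterexample and further variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Metropolis–Hastings average weights each accepted value by its number of repetitions. Iliopoulos and Malefaki (2013) replaced these numbers by estimates of their conditional expectations and analysed the resulting estimator on finite state spaces. We treat irreducible algorithms with proposal densities on general state spaces. The estimator is weakly consistent for every integrable function. It is strongly consistent under a logarithmic moment condition, and always for independence samplers, but we construct an example in which it almost surely fails to converge. Under two moment conditions it is asymptotically normal and, if the chain of accepted values has a positive transition operator, at least as efficient as the estimator with exact weights. For independence samplers this holds whenever the ordinary average has finite asymptotic variance. Assuming a spectral gap and one more moment condition, we then construct a corrected estimator. It is asymptotically no worse than the ordinary average and, for aperiodic chains and outside a degenerate case, strictly better than the estimator of Iliopoulos and Malefaki. When the probability of acceptance is bounded away from one, it attains the information bound of a model for the accepted values and their repetitions.

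*Key words and phrases:* Metropolis–Hastings algorithm, estimated importance weights, reversible Markov chain, control variates, asymptotic efficiency.

## 1 Introduction

The output of a Metropolis–Hastings (MH) algorithm can be stored as a list of accepted values together with their multiplicities. The multiplicities act as noisy importance weights. This paper asks what happens when they are replaced by weights estimated from the whole run, and how far the variance can be reduced using the same information.

Let $\pi$ be the target density with respect to a $\sigma$-finite measure $\mu$, and let $\mathcal X=\{\pi>0\}$. Let $q(z|x)$ be a finite, jointly measurable proposal density. Proposals outside $\mathcal X$ are rejected. A density and its distribution are denoted by the same letter, and $\pi(h)=\int h\,d\pi$. Set
$$\rho(x,z)=\min\Big\{\frac{q(z|x)}{\pi(z)},\frac{q(x|z)}{\pi(x)}\Big\},\qquad p(x)=\int\rho(x,z)\,\pi(dz),$$
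so that $p(x)$ is the probability of accepting a proposal made from $x$. Throughout, $p>0$, the MH chain is irreducible, and it starts from an arbitrary point $X_0\in\mathcal X$.

Let $X_1,X_2,\ldots$ be the accepted values, let $\xi_j$ be the multiplicity of $X_j$, and put $Z_j=(X_j,\xi_j)$. The following facts are known (Malefaki and Iliopoulos, 2008; Douc and Robert, 2011).

**Proposition 1.** *Let $\kappa=1/\pi(p)$, $g=\kappa p\pi$ and $w=\pi/g=1/(\kappa p)$.*

*(a) $(X_j)$ is an irreducible, $g$-reversible Markov chain with kernel*
$$G(x,dy)=k(x,y)\,g(dy),\qquad k(x,y)=\frac{\rho(x,y)}{\kappa\,p(x)p(y)}.$$

*(b) Given this chain, the $\xi_j$ are independent and geometric on $\{1,2,\ldots\}$ with success probabilities $p(X_j)$.*

The ordinary estimator of $\pi(h)$ and its importance sampling (IS) counterpart are
$$\hat h_{MH}=\frac{\sum_{i=1}^n\xi_ih(X_i)}{\sum_{i=1}^n\xi_i},\qquad \hat h_{IS}=\frac{\sum_{i=1}^nw(X_i)h(X_i)}{\sum_{i=1}^nw(X_i)}.$$
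Write $f=h-\pi(h)$ and $B=wf$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(g)$. If $B\in L^2(g)$ has spectral measure $\nu$ with respect to $G$, the asymptotic variances of these estimators are
$$\sigma^2_{IS}=\int\frac{1+\lambda}{1-\lambda}\,\nu(d\lambda),\qquad \sigma^2_{MH}=\sigma^2_{IS}+\langle B,(1-p)B\rangle,\tag{1}$$
possibly infinite (Kipnis and Varadhan, 1986; Malefaki and Iliopoulos, 2008).

The function $w$ is seldom available. Malefaki and Iliopoulos (2008) therefore proposed
$$\hat h_{\hat w}=\frac{\sum_{i=1}^n\hat w(X_i)h(X_i)}{\sum_{i=1}^n\hat w(X_i)},\qquad \kappa\hat w(y)=\frac{\sum_{j=1}^n\xi_j}{\sum_{j=1}^n\xi_j\rho(X_j,y)}.$$
For finite $\mathcal X$, Iliopoulos and Malefaki (2013, Theorem 1) proved strong consistency and asymptotic normality of $\hat h_{\hat w}$. They also showed that it improves on $\hat h_{IS}$ for independence MH (IMH). They conjectured that the convergence and the IMH comparison extend to general state spaces.

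We settle both questions. Convergence in probability always holds, whereas almost sure convergence can fail. The IMH comparison holds, as a non-strict inequality, whenever the ordinary average has finite asymptotic variance, and we identify the case of equality. We also show that, under spectral gap and moment conditions, $\hat h_{\hat w}$ can usually be improved further, even on finite spaces.

Several related methods are available. Douc and Robert (2011) replace the $\xi_i$ by less variable weights, obtaining an asymptotic variance between $\sigma^2_{IS}$ and $\sigma^2_{MH}$. Tan (2006), Rudolf and Sprungk (2020) and Schuster and Klebanov (2021) reweight all proposals, including rejected ones. Schuster and Klebanov also estimate their weights from the run, but their limit theorems concern the exact weights. Weights based on kernel density estimates are studied by Azaïs et al. (2018) and, with a separate auxiliary sample, by Aeckerle-Willems et al. (2026). We know of no earlier limit theorem for $\hat h_{\hat w}$ beyond finite spaces. Our correction uses control variates with estimated coefficients, a familiar device for reversible chains (Dellaportas and Kontoyiannis, 2012). Our lower bound follows the idea of Kong et al. (2003) of treating the underlying measure as an unknown parameter.

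Section 2 states the results. Section 3 applies them to specific algorithms and contains the counterexample. Section 4 discusses their scope. The remaining proofs are in the Appendix.

## 2 Estimated weights and main results

Put $\eta_j=\xi_jp(X_j)$, which has conditional mean $1$ and conditional variance $1-p(X_j)$. Define
$$a_j(y)=\eta_jk(X_j,y),\qquad D_n(y)=\frac1n\sum_{j=1}^na_j(y),\qquad T_n(\varphi)=\frac1n\sum_{i=1}^n\frac{\varphi(X_i)}{D_n(X_i)}.$$
Since $\hat w$ is proportional to $w/D_n$,
$$\hat h_{\hat w}=\frac{T_n(wh)}{T_n(w)}=\pi(h)+\frac{T_n(B)}{T_n(w)}.\tag{2}$$
Under stationarity $D_n(y)$ has mean one. We measure the difficulty of estimating the weight at $y$ by
$$V(y)=1+k(y,y)+\sup_n n\,Var\{D_n(y)\}\in[1,\infty],$$
where the variance refers to the stationary chain. On a finite space $V$ is bounded, so all the moment conditions below hold automatically.

**Theorem 1.** *Let $h\in L^1(\pi)$.*

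*(a) $\hat h_{\hat w}\to\pi(h)$ in probability. The convergence is almost sure if $\pi\{(1+|h|)\log(1+V)\}<\infty$. On the other hand, there is an algorithm on a countable space, with $q>0$ on $\mathcal X^2$, and an indicator function $h$ for which $\hat h_{\hat w}$ almost surely does not converge to $\pi(h)$.*

*(b) If $\pi(f^2/p)<\infty$ and $\pi(|f|V^{1/2})<\infty$, then $n^{1/2}\{\hat h_{\hat w}-\pi(h)\}\xrightarrow{d}\mathcal N(0,\sigma^2_{\hat w})$, where*
$$\sigma^2_{\hat w}=\langle B,B\rangle-\langle GB,p\,GB\rangle.$$

*(c) Suppose in addition to the conditions of (b) that $\langle B,GB\rangle\ge0$, as is the case when $G$ is a positive operator. Then $\sigma^2_{\hat w}\le\sigma^2_{IS}\le\sigma^2_{MH}$, and the first inequality is strict if and only if $GB\ne0$.*

The variance formula is the one found by Iliopoulos and Malefaki (2013) through the finite-dimensional delta method. On a general space the obstacle is that $D_n(X_i)$ may be arbitrarily small. We use the fact that, given $X_i$, the past and the future of the chain are independent and identically distributed. Each alone may give a weight with infinite mean, but the two are rarely small together.

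We now construct the correction. Consider the $n\times n$ stochastic matrix and the vector
$$\hat G_{ij}=\frac{\xi_j\rho(X_i,X_j)}{\sum_l\xi_l\rho(X_i,X_l)},\qquad \hat p_i=\min\Big\{1,\frac{\sum_j\hat w(X_j)}{\hat w(X_i)\sum_j\xi_j}\Big\}.$$
Neither depends on the normalizing constant of $\pi$. We identify a function $e$ with the vector $(e(X_i))_{i\le n}$ and set
$$C_n(e)=\frac1n\sum_{i=1}^n(e-\hat Ge)_i,\qquad M=\mathrm{Id}-G^2,\qquad \hat M=\mathrm{Id}-\hat G^2.$$
Under the conditions of Theorem 2 below, and for bounded $e$, the asymptotic variance of $\hat h_{\hat w}+C_n(e)$ will be shown to equal
$$\sigma^2(e)=\sigma^2_{\hat w}-2\langle p\,GB,Me\rangle+\langle e,Me\rangle-\langle Me,p\,Me\rangle.\tag{3}$$
Let $\sigma_*^2$ be the infimum of (3) over $e\in L^2(g)$.

Given bounded functions $e_1,\ldots,e_m$, define
$$b_l=\langle p\,GB,Me_l\rangle,\qquad Q_{ll'}=\langle e_l,Me_{l'}\rangle-\langle Me_l,p\,Me_{l'}\rangle.$$
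We take $Q$ to be nonsingular. A function whose inclusion would make $Q$ singular does not affect the attainable variance and is discarded. With products of vectors taken entrywise, estimate $b$ and $Q$ by
$$\hat b_l=\frac{\sum_i\xi_i\{h(X_i)-\hat h_{MH}\}\{\hat G(\hat p\,\hat Me_l)\}_i}{\sum_i\xi_i},\qquad \hat Q_{ll'}=\frac1n\sum_i\{e_l\,\hat Me_{l'}-\hat p\,(\hat Me_l)(\hat Me_{l'})\}_i.$$
The corrected estimator is
$$\hat h_m=\hat h_{\hat w}+\sum_{l=1}^m(\hat Q^{-1}\hat b)_l\,C_n(e_l),$$
with no correction if $\hat Q$ is singular.

To formulate optimality, suppose that $\sup p<1$. For bounded $u$ and small $|t|$, consider the MH algorithm with target $\pi_t\propto(1+tu)\pi$ and proposal density
$$q_t(z|x)=\rho(x,z)\{1+tu(z)\}\pi(z),\qquad z\in\mathcal X,$$
the remaining proposal mass being placed outside $\mathcal X$. At $t=0$ the sequence $(Z_j)$ has its original law. All these algorithms have the same $\rho$ up to a constant factor, so $\hat h_{MH}$, $\hat h_{\hat w}$ and $\hat h_m$ are computed in the same way for each of them. An estimator $\tilde h$ based on $Z_1,\ldots,Z_n$ is called *regular* if, under $t=\tau n^{-1/2}$, the law of $n^{1/2}\{\tilde h-\pi_t(h)\}$ has a limit depending on neither $\tau$ nor $u$.

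We say that $G$ has a spectral gap if its spectrum on the centred functions is bounded away from $1$.

**Theorem 2.** *Suppose that $G$ has a spectral gap, that $g(V^{1/2})<\infty$, and that the conditions of Theorem 1(b) hold.*

*(a) $n^{1/2}\{\hat h_m-\pi(h)\}\xrightarrow{d}\mathcal N(0,\sigma_m^2)$, where $\sigma^2_m=\sigma^2_{\hat w}-b^TQ^{-1}b\le\sigma^2_{\hat w}$. If the bounded functions $e_1,e_2,\ldots$ span a dense subspace of $L^2(g)$ before any are discarded, then $\sigma_m^2\downarrow\sigma_*^2$. In that case there is a sequence $m_n\to\infty$ such that $\hat h_*=\hat h_{m_n}$ is asymptotically normal with variance $\sigma_*^2$.*

*(b) $\sigma_*^2\le\min\{\sigma^2_{MH},\sigma^2_{\hat w}\}$. If $-1$ is not an eigenvalue of $G$, then $\sigma_*^2<\sigma^2_{\hat w}$ if and only if $GB\neq0$.*

*(c) If $\sup p<1$, then*
$$\sigma_*^2=\langle B,\Lambda^{-1}B\rangle,\qquad \Lambda=\mathrm{Id}+G\,\frac{p}{1-p}\,G.$$
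*The estimator $\hat h_*$ can then be chosen regular, and the limit law of every regular estimator has variance at least $\sigma_*^2$.*

## 3 Examples

Suppose that $G$ has a spectral gap. For a centred function $F$ of the stationary chain,
$$E\Big\{\sum_{j=1}^nF(Z_j)\Big\}^2\le Cn\,EF(Z_1)^2.\tag{4}$$
To see this, apply the spectral theorem to $E\{F(Z_j)|X_j\}$ and note that the remainders are conditionally independent and centred. Since $\int k(x,y)g(dx)=1$, taking $F(Z_j)=a_j(y)-1$ gives
$$V(y)\le C\{k(y,y)+\operatorname{ess\,sup}_xk(x,y)\}.\tag{5}$$
Here and below, $C$ denotes constants that do not depend on $n$ or $y$.

### 3.1 Independence Metropolis–Hastings: arbitrary target distribution

Let $q(z|x)=q(z)$ be positive on $\mathcal X$, and let $r=q/\pi$.

**Corollary 1.** *For IMH, $\hat h_{\hat w}\to\pi(h)$ almost surely for every $h\in L^1(\pi)$. If*
$$\pi\{f^2(1+1/r)\}<\infty,\tag{6}$$
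*then Theorem 1(b),(c) and Theorem 2(a),(b) apply. In this case $\sigma_*^2<\sigma^2_{\hat w}<\sigma^2_{IS}$, unless $E_\pi(h|r)=\pi(h)$ almost surely, when the three variances coincide.*

Condition (6) is necessary and sufficient for the ordinary IMH average to have finite asymptotic variance (Deligiannidis and Lee, 2018, Theorem 2).

*Proof.* We have $p(y)=F(r(y))$ and $1/\{\kappa\hat w(y)\}=F_n(r(y))$, where
$$F(t)=\pi(\min\{t,r\}),\qquad F_n(t)=\frac{\sum_j\xi_j\min\{t,r(X_j)\}}{\sum_j\xi_j}.$$
By the ergodic theorem and monotonicity, $F_n\to F$ uniformly on $[0,\infty]$ almost surely. Hence $F_n/F\to1$ uniformly on $[\varepsilon,\infty)$. For $t\le\varepsilon$ we have $F_n(\varepsilon)/\varepsilon\le F_n(t)/t\le1$, and the same holds for $F$. Since $F(\varepsilon)/\varepsilon\to1$ as $\varepsilon\to0$, it follows that $\hat w/w\to1$ uniformly, almost surely. This gives strong consistency.

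Next, $\pi(\min\{1,r\})\min\{1,r\}\le p\le\min\{1,r\}$, so that
$$\kappa^{-1}\le k(x,y)\le C\max\{r(y),1/r(y)\}.$$
The lower bound, observed by Deligiannidis and Lee (2018, Lemma 3), gives a spectral gap. Thus $V\le C\max\{r,1/r\}$ by (5). As $\pi(r)\le1$, condition (6) and the Cauchy–Schwarz inequality give both conditions of Theorem 1(b). Also $g(V^{1/2})\le C\pi(r^{1/2})<\infty$. Finally,
$$\langle B,GB\rangle=\kappa\int_0^\infty\Big(\int_{\{r>t\}}B\,d\pi\Big)^2dt.$$
This identity holds for every element of $L^2(g)$, so $G$ is positive. It also shows that $GB=0$ exactly when $E_\pi(f|r)=0$, because $w$ is a function of $r$. ∎

The exceptional case must also be excluded from the strict inequality in Theorem 1(c) of Iliopoulos and Malefaki (2013). It occurs, for example, when $q=\pi$, and for $h(x)=x$ in their Example 3.2.

### 3.2 Random walk Metropolis–Hastings and other bounded proposals

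Suppose that $q$ is bounded and that the MH kernel has a spectral gap. Geometric ergodicity is sufficient for the latter (Roberts and Rosenthal, 1997). Then $G$ has a spectral gap and $\operatorname{ess\,inf}p>0$ (Deligiannidis and Lee, 2018, Proposition 1 and its proof). Since $\rho(x,y)\le C/\pi(y)$, (5) gives $V\le C/\pi$ almost everywhere. Strong consistency, Theorem 1(b) and Theorem 2 therefore apply whenever
$$\pi(h^2)<\infty\qquad\text{and}\qquad\int(1+|h|)\,\pi^{1/2}\,d\mu<\infty.$$
On $\mathbb R^d$ with Lebesgue measure, it suffices that $(1+h^2)(1+|x|)^{d+\varepsilon}$ be $\pi$-integrable for some $\varepsilon>0$.

For a random walk with centred normal or Student increments, $G$ is positive (Doucet et al., 2015, Proposition 3 and Remark 1). Under the conditions just stated, $\sigma_*^2<\sigma^2_{\hat w}<\sigma^2_{IS}$ whenever $GB\ne0$. This covers the normal random walk simulated by Iliopoulos and Malefaki (2013, Example 3.3), which is geometrically ergodic (Mengersen and Tweedie, 1996).

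### 3.3 Two states: the size of the improvement

Let $\pi$ be uniform on $\{-1,1\}$ and let $h(x)=x$. Fix $p\in(0,1)$ and $|\lambda|<1$. Propose the current state with probability $p(1+\lambda)/2$, the other state with probability $p(1-\lambda)/2$, and a point outside $\mathcal X$ otherwise. Then $B=h$ and $GB=\lambda B$, so
$$\sigma^2_{MH}=\frac{1+\lambda}{1-\lambda}+1-p,\qquad\sigma^2_{\hat w}=1-p\lambda^2,\qquad\sigma_*^2=\frac{1-p}{1-p+p\lambda^2}.$$
For $\lambda\neq0$ the ratio $\sigma_*^2/\sigma^2_{\hat w}$ tends to zero as $p\to1$.

For $p=0.9$ and $\lambda=-0.8$ the three variances are about $0.211$, $0.424$ and $0.148$. Thus $\hat h_{\hat w}$ is worse than the ordinary average, while its corrected version is better. Here $\sigma^2_{IS}\approx0.111$, so no regular estimator matches the exact weights.

### 3.4 Nonstandard Metropolis–Hastings: failure of strong consistency

This example proves the last assertion of Theorem 1(a). The space consists of a root $0$ and arms $\{(m,j):1\le j\le K_m\}$, $m\ge1$. The lengths $K_m\ge m$ will be chosen below. Put
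$$\pi(0)=\tfrac12,\qquad\pi(m,j)=2^{-m-1}/K_m,$$
and write $(m,0)=0$. Define a symmetric function $S$ as follows. On the *main* edge joining $(m,j-1)$ and $(m,j)$ it equals $c_mK_m^{2j}$. On every other pair $(x,y)$, called a *minor* edge, it equals $\delta(x)\delta(y)$. Choose $c_m>0$, and then $\delta>0$, so small that
$$\sum_x\delta(x)\le1,\qquad\sum_{x\in\text{arm }m}\delta(x)\le c_m,\qquad\sum_yS(0,y)\le\tfrac12,$$
and $\sum_yS(x,y)\le\pi(x)/K_m$ for $x$ in arm $m$.

Let $q(y|x)=S(x,y)/\pi(x)$, with the remaining mass outside $\mathcal X$, and start at $0$. Then $p\le1/K_m$ on arm $m$, and $G(x,y)=S(x,y)/\sum_zS(x,z)$. Each visit to $y$ contributes
$$\pi(y)\Big/\sum_{i=1}^n\eta_iG(X_i,y)\tag{7}$$
to $T_n(w)$.

Fix $m$ and write $K=K_m$. Consider the excursions from $0$ up to and including the first one that begins with a step to $(m,1)$. Their expected number is $\sum_zS(0,z)/(c_mK^2)$. An excursion makes on average $\sum_zS(x,z)/\sum_zS(0,z)$ visits to $x$.

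Let $G'(x)$ be the probability of jumping from $x$ into arm $m$ along a minor edge. By Wald's identity, the expected number of such jumps during these excursions is at most $K^{-2}$. The same bound holds for the expectation of $\sum_i\eta_iG'(X_i)$ over these excursions. With probability $1-O(1/K)$, therefore, no such jump occurs and this sum is at most $1/K$.

From $(m,j)$ with $1\le j<K$, the chain moves to $(m,j+1)$ with probability at least $1-2K^{-2}$. So with probability at least $1-2/K$ the last excursion runs straight to $(m,K)$, arriving at a time $n_m\ge K$. Given such a run, the values $\eta_{(1)},\ldots,\eta_{(K)}$ along it are independent with second moments at most $2$. Hence they are all at most $K$ with probability at least $1-2/K$.

On all these events, the denominator in (7) for $n=n_m$ and $y=(m,j)$, $1<j<K$, is at most
$$\eta_{(j-1)}+\eta_{(j+1)}K^{-2}+K^{-1}\le\eta_{(j-1)}+2/K.$$
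It follows that
$$T_{n_m}(w)\ge2^{-m-1}\,\frac1K\sum_{j=1}^{K-2}\frac1{\eta_{(j)}+2/K}.$$

Since $p\le1/K$ on the arm, the laws of the $\eta_{(j)}$ tend uniformly to the standard exponential law as $K\to\infty$. Replacing $2/K$ by a fixed $\varepsilon>0$ and using Chebyshev's inequality, we see that the last average is at least $\int_0^\infty e^{-x}(x+\varepsilon)^{-1}dx-o_P(1)$. This integral diverges as $\varepsilon\to0$, so the average tends to infinity in probability.

These estimates are uniform in the other constants of the construction. We may thus choose $K_m$ so that $T_{n_m}(w)\ge m$ with probability at least $1-2^{-m}$. By the Borel–Cantelli lemma, $\limsup T_n(w)=\infty$ almost surely. For $h=1_{\{0\}}$ the ergodic theorem gives $T_n(wh)\to1/2$. Hence $\liminf\hat h_{\hat w}=0$ almost surely, although $\pi(h)=1/2$.

## 4 Discussion

For independence samplers, the estimated weights are justified under exactly the condition that gives the ordinary average a finite asymptotic variance. Moreover, $\hat G$ can then be applied to a vector through cumulative sums once the ratios $r(X_i)$ are sorted, as in Algorithm 1 of Iliopoulos and Malefaki (2013). For fixed $m$ the corrected estimator therefore costs $O(n\log n)$ operations. For general proposals a direct implementation costs $O(n^2)$, and our variance comparisons do not take this cost into account.

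The conditions on $V$ are sufficient, and we do not claim that they are necessary. Theorem 2 gives no growth rate for $m_n$, although on a finite space finitely many indicator functions already attain $\sigma_*^2$. Finally, the information bound concerns the model of Section 2. It does not apply to estimators that use rejected proposals or further knowledge of $\pi$.

## Appendix: Proofs of Theorems 1 and 2

### A.1 Preliminaries

Let $P$ be the law of the two-sided stationary chain $(Z_j)$, which is reversible and ergodic. Let $P_y$ be the law of $(Z_j)_{j\ge1}$ given $X_0=y$. It has density $k(y,X_1)$ with respect to $P$, so limits in probability and almost sure limits need only be proved under $P$.

For $u,c\in L^2(g)$, put
$$\psi_j(u,c)=u(X_{j+1})-Gu(X_j)-(\eta_j-1)c(X_j).$$
These are stationary ergodic martingale differences, and
$$E\{\psi_j(u,c)\psi_j(u',c')\}=\langle u,Mu'\rangle+\langle c,(1-p)c'\rangle.\tag{8}$$
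Normalized sums of square integrable, stationary ergodic martingale differences are asymptotically normal (Billingsley, 1961). The limit is unchanged by an absolutely continuous change of measure (Eagleson, 1976). We therefore work under $P$.

Given $X_i=y$, the sequences $(Z_{i+j})_{j\ge1}$ and $(Z_{i-j})_{j\ge1}$ and the variable $\eta_i$ are independent. By reversibility, both sequences have law $P_y$.

For $n\ge3$, let $I$ be uniform on $\{2,\ldots,n-1\}$ and independent of the chain. Suppose that $F(Z_1,y)$ is integrable with mean $\bar F(y)$ for each $y$. Applying the ergodic theorem under $P_y$ on both sides of $I$ gives
$$\frac1n\sum_{j=1}^nF(Z_j,X_I)-\bar F(X_I)\to0\quad\text{in probability},\tag{9}$$
both conditionally on $X_I=y$ and unconditionally. In particular, $D_n(X_I)\to1$ in probability.

We shall also use the following inequality of Longla et al. (2012, Proposition 4). If $S_s$ are the partial sums of a centred function $F$ of a stationary reversible chain, then
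$$\Big\|\max_{s\le n}|S_s|\Big\|_2\le\Big\|\max_{j\le n}|F(Z_j)|\Big\|_2+11\max_{s\le n}\|S_s\|_2.\tag{10}$$

### A.2 Small denominators

Fix $y$. Write $k_j=k(X_j,y)$, $a_j=a_j(y)$ and $A_s=a_1+\cdots+a_s$, and set
$$\theta_s(y)=\sup_{\ell\ge\lfloor s/2\rfloor}P(A_\ell\le\ell/2).$$
The ergodic theorem gives $\theta_s(y)\downarrow0$. Chebyshev's inequality gives
$$\theta_s(y)\le\min\{1,12V(y)/s\},\qquad\text{and hence}\qquad\sum_{l\ge0}\theta_{2^l}(y)\le C\log\{1+V(y)\}.\tag{11}$$

**Lemma 1.** *For $v>0$ and $\ell\ge0$,*
$$\sum_{s>\ell}P_y(A_s\le v)\le4v\,P(A_\ell\le v).\tag{12}$$
*Consequently,*
$$P_y(A_s\le xs)\le4x\quad(x>0),\qquad P_y(A_s\le xs)\le8x\,\theta_s(y)\quad(0<x\le1/6).\tag{13}$$

*Proof.* Reversing $(Z_1,\ldots,Z_s)$ gives
$$P_y(A_s\le v)=E(k_s;A_s\le v)\le E(k_s;\,A_{s-1}\le v,\ \eta_sk_s\le v).$$
Condition on the accepted values and on $\eta_1,\ldots,\eta_{s-1}$. Each value of $\xi_s$ then has probability at most $p(X_s)$, so $P(\eta_s\le x)\le x$. Also $E\min\{\eta_s,1\}\ge E(\eta_s-\eta_s^2/4)\ge1/2$. Under this conditioning, therefore,
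$$k_s\,P(\eta_sk_s\le v)\le\min\{k_s,v\}\le2E\min\{a_s,v\}.$$
Along every path,
$$\sum_{s>\ell}\min\{a_s,v\}\,1\{A_{s-1}\le v\}\le2v\,1\{A_\ell\le v\}.$$
This proves (12). Since $P_y(A_s\le v)$ is nonincreasing in $s$, we have $(s-\ell)P_y(A_s\le v)\le4vP(A_\ell\le v)$. Taking $\ell=0$ and $\ell=\lfloor s/2\rfloor$ gives (13). ∎

**Lemma 2.** *We have*
$$E\{D_n(X_I)^{-1};\,D_n(X_I)<1/20\mid X_I=y\}\le C\,\theta_{\lceil n/3\rceil}(y).$$
*Moreover, $1/D_n(X_1)$ and $1/D_n(X_n)$ are bounded in probability.*

*Proof.* Integrating (13) gives
$$E_y(A_s/s)^{-1/2}\le4,\qquad E_y\{(A_s/s)^{-1/2};A_s\le s/6\}\le C\theta_s(y).$$
Condition on $I=i$ and $X_i=y$, and put $s=i-1$, $s'=n-i$. Then
$$nD_n(X_i)\ge A_s+A'_{s'}\ge2(A_sA'_{s'})^{1/2},$$
where $A$ and $A'$ are independent copies under $P_y$. The larger of $s$ and $s'$ is at least $n/3$. If $D_n(X_i)<1/20$, the corresponding sum is thus at most one sixth of its length.

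By independence, the conditional expectation is at most $Cn(ss')^{-1/2}\theta_{\lceil n/3\rceil}(y)$. The average of $n(ss')^{-1/2}$ over $i$ is bounded, which proves the first claim. The second follows from the first bound in (13) with $s=n-1$. ∎

### A.3 Proof of Theorem 1(a)

*Convergence in probability.* Let $\varphi\in L^1(g)$. For $D\ge1/20$ we have $|1/D-1|\le20\min\{1,|D-1|\}$. By (9) and Lemma 2, the function
$$y\mapsto E\{|1/D_n(X_I)-1|\mid X_I=y\}$$
is therefore uniformly bounded and tends to zero pointwise. By dominated convergence,
$$\frac1n\sum_{1<i<n}|\varphi(X_i)|\,|1/D_n(X_i)-1|\to0\quad\text{in }L^1.$$
The terms $i=1$ and $i=n$ are $O_P(1/n)$ by Lemma 2. Hence $T_n(\varphi)\to g(\varphi)$ in probability, and the claim follows from (2).

*Almost sure convergence.* It suffices to show that $T_n(\varphi)\to g(\varphi)$ almost surely when $\varphi\ge0$ and $g\{\varphi\log(1+V)\}<\infty$. Put
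$$A^\pm_{i,s}=\sum_{j=1}^sa_{i\pm j}(X_i),$$
and call an index $i\ge2$ *poor* if $A^-_{i,i-1}\le(i-1)/6$.

By (12), the expected number of indices with $A^-_{i,i-1}\le1$ is at most $4$. Splitting according to $2^l<A_s\le2^{l+1}$ and using (11) and (12), we also get
$$\sum_sE_y(A_s^{-1};1<A_s\le s/6)\le\sum_{l\ge0}2^{-l}\sum_{s>6\cdot2^l}P_y(A_s\le2^{l+1})\le C\log\{1+V(y)\}.$$
Hence $\sum_{i\text{ poor}}\varphi(X_i)/A^-_{i,i-1}<\infty$ almost surely. For each $i$ we have $nD_n(X_i)\to\infty$, and $nD_n(X_i)\ge A^-_{i,i-1}$ when $n\ge i$. By dominated convergence for series, the contribution of the poor indices to $T_n(\varphi)$ tends to zero. So does that of $i=1$.

Let $\gamma_i=\inf_{s\ge1}A^+_{i,s}/s$. For $x\le1/12$, (11) and (13) give
$$P(\gamma_i<x\mid X_i=y)\le\sum_{l\ge0}P_y(A_{2^l}\le2x\,2^l)\le Cx\log\{1+V(y)\}.$$
The stationary sequence $Y_i=\varphi(X_i)(1+\gamma_i^{-1/2})$ is therefore integrable. If $2\le i\le n$ is not poor, then $nD_n(X_i)\ge i/12+(n-i)\gamma_i$. Considering $i>n/2$ and $i\le n/2$ separately, we obtain
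$$\varphi(X_i)\{1+1/D_n(X_i)\}\le C(n/i)^{1/2}Y_i.\tag{14}$$

Fix $\varepsilon\in(0,1)$. Let $\Omega_{i,L}$ be the event that $a_i(X_i)\le L$ and that $|A^\pm_{i,s}-s|\le\varepsilon s+L$ for both signs and all $s$. Its probability tends to one as $L\to\infty$. On this event,
$$|D_n(X_i)-1|\le\varepsilon+(3L+1)/n\qquad\text{for all }n\ge i.$$
On its complement we use (14). The ergodic theorem and summation by parts give
$$n^{-1/2}\sum_{i\le n}i^{-1/2}Y_i1_{\Omega_{i,L}^c}\to2E(Y_1;\Omega^c_{1,L})\quad\text{almost surely}.$$
Altogether, almost surely,
$$\limsup_n|T_n(\varphi)-g(\varphi)|\le\frac{\varepsilon}{1-\varepsilon}\,g(\varphi)+C\,E(Y_1;\Omega^c_{1,L}).$$
Let $L\to\infty$ and then $\varepsilon\to0$. Together with Section 3.4, this proves part (a). ∎

### A.4 Linearization

**Lemma 3.** *Let $H(z,y)$ be measurable and suppose that, for all $y$ and $n$,*
$$EH(Z_1,y)=0,\qquad|H(Z_j,y)|\le C\{1+a_j(y)\},\qquad E\Big\{\sum_{j=1}^nH(Z_j,y)\Big\}^2\le CnV(y).$$
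*Put $H_n(y)=n^{-1}\sum_{j\le n}H(Z_j,y)$. If $g(|\varphi|V^{1/2})<\infty$, then*
$$\frac1n\sum_{i=1}^n\frac{\varphi(X_i)H_n(X_i)}{D_n(X_i)}=\int\varphi H_n\,dg+o_P(n^{-1/2}).$$

*Proof.* Set
$$U_{n,i}=n^{1/2}\,\frac{\varphi(X_i)H_n(X_i)}{D_n(X_i)},\qquad W_n=n^{1/2}\int\varphi H_n\,dg.$$
By Minkowski's inequality, $W_n$ is bounded in $L^2$. Since $|H_n|/D_n\le C(1+1/D_n)$, Lemma 2 shows that the terms $i=1$ and $i=n$ contribute $O_P(1/n)$. It remains to prove that
$$\frac1{n-2}\sum_{1<i<n}U_{n,i}-W_n\to0\quad\text{in }L^1.\tag{15}$$

*Step 1: the sequence $(U_{n,I})$ is uniformly integrable.* Condition on $X_I=y$, where $V=V(y)<\infty$. By dominated convergence in $y$, it suffices to show that the sequence is conditionally uniformly integrable, with absolute mean at most $C|\varphi(y)|V^{1/2}$.

On $\{D_n(X_I)<1/20\}$, Lemma 2 and (11) bound the mean of $|U_{n,I}|$ by $C|\varphi(y)|n^{1/2}\min\{1,V/n\}$. This is at most $C|\varphi(y)|V^{1/2}$ and tends to zero.

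On the complement, $|H_n|/D_n\le C\min\{1,|H_n|\}$. Let $S_s=\sum_{j\le s}H(Z_j,y)$ under $P_y$, and let $S'$ be an independent copy. Then $|U_{n,I}|$ is at most
$$C|\varphi(y)|\Big[\frac{\min\{n,|S_{I-1}|\}}{n^{1/2}}+\frac{\min\{n,|S'_{n-I}|\}}{n^{1/2}}+\{1+\eta_Ik(y,y)\}^{1/2}\Big].$$
The last term in brackets has a fixed law, with mean at most $V^{1/2}$. The first two terms have the same law. Time reversal gives $E_y\min\{n,|S_s|\}=E(k_s\min\{n,|S_s|\})$, so
$$\sum_{s\le n}E_y\min\{n,|S_s|\}\le n\,E\max_{s\le n}|S_s|+n\,E\Big|\sum_{s\le n}(k_s-1)\Big|\le Cn^{3/2}V^{1/2}.$$
Here we used (10) and the fact that $\sum(k_s-1)$ is the conditional expectation of $\sum(a_s-1)$ given the accepted values. This gives the required bound on the mean.

Finally, for $s\le n$ the Cauchy–Schwarz inequality gives
$$E_y(n^{-1/2}|S_s|;\,|S_s|>Rn^{1/2})\le CV^{1/2}\{E(k_1^2;\,|S_s|>Rn^{1/2})\}^{1/2}.$$
Since $Ek_1^2\le V$ and $P(|S_s|>Rn^{1/2})\le CV/R^2$, the right side tends to zero as $R\to\infty$, uniformly in $s\le n$ and in $n$. This completes Step 1.

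*Step 2: reduction to a block.* Fix $L$. Let $J$ be uniform on $\{1,\ldots,n-L-1\}$ and independent of the chain, and put
$$\bar U=\frac1L\sum_{l=1}^LU_{n,J+l}.$$
By Step 1, the conditional mean of $\bar U$ given the chain differs from the average in (15) by $o(1)$ in $L^1$. For $n\ge2L+1$, the law of $J+l$ is at most twice that of $I$. Hence the variables $\bar U-W_n$ are uniformly integrable over all such pairs $(L,n)$. It therefore suffices to prove that, for every $\varepsilon>0$,
$$\lim_{L\to\infty}\limsup_{n\to\infty}P(|\bar U-W_n|>\varepsilon)=0.\tag{16}$$

Let $P^\circ$ be the law under which, given $J$, the block $(Z_{J+1},\ldots,Z_{J+L})$ and the segments before and after it are independent and stationary. Then
$$dP/dP^\circ=k(X_J,X_{J+1})\,k(X_{J+L},X_{J+L+1}).$$
For every event $\mathcal A$ and every $R>0$ it follows that
$$P(\mathcal A)\le R^2P^\circ(\mathcal A)+2P\{k(X_0,X_1)>R\}.$$
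So it is enough to prove (16) under $P^\circ$.

*Step 3: the independent block.* Under $P^\circ$ and given $J$, the random function
$$\Gamma(y)=n^{-1/2}\varphi(y)\sum_{j\le n,\ j\notin(J,J+L]}H(Z_j,y)$$
is independent of the block, and $E^\circ\Gamma(y)^2\le C\varphi(y)^2V(y)$. For fixed $L$, the omitted block terms are $O_P(n^{-1/2})$. Also $D_n(X_{J+l})\to1$ in probability, by the ergodic theorem on the outer segments. Therefore
$$\bar U-W_n=\frac1L\sum_{l=1}^L\Gamma(X_{J+l})-g(\Gamma)+o_P(1).$$
Truncate $\Gamma$ at level $R$ and condition on the outer segments. The mean absolute value of the leading term is then at most
$$R\,\varepsilon_L+C\,g\big(\min\{|\varphi|V^{1/2},\varphi^2V/R\}\big),\qquad\varepsilon_L=\sup_{|F|\le1}E\Big|\frac1L\sum_{l=1}^LF(X_l)-g(F)\Big|.$$
The second term tends to zero as $R\to\infty$. It remains to show that $\varepsilon_L\to0$.

For $F_0=F-g(F)$, reversibility gives
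$$\sum_{j=1}^sG^jF_0(x)=s\,E[F_0(X_1)\{D_s(x)-1\}].$$
Hence, uniformly over $|F|\le1$,
$$E\Big\{\sum_{l=1}^LF_0(X_l)\Big\}^2\le4L+8\sum_{s<L}s\int E|D_s(x)-1|\,g(dx)=o(L^2),$$
by the $L^1$ ergodic theorem and bounded convergence. ∎

### A.5 Proof of Theorem 1(b) and (c)

(b) The assumptions say that $B\in L^2(g)$ and $g(|B|V^{1/2})<\infty$. Apply Lemma 3 with $\varphi=B$ and $H(Z_j,y)=a_j(y)-1$. Then $H_n/D_n=1-1/D_n$. Since $g(B)=0$, we also have $\int BH_n\,dg=n^{-1}\sum_j\eta_jGB(X_j)$. Hence
$$T_n(B)=\frac1n\sum_{j=1}^n\{B(X_j)-\eta_jGB(X_j)\}+o_P(n^{-1/2}).\tag{17}$$
The sum differs from $\sum_j\psi_j(B,GB)$ by $B(X_1)-B(X_{n+1})$. By (8), $\psi_j(B,GB)$ has variance $\sigma^2_{\hat w}$. As $T_n(w)\to1$ in probability, the result follows from (2).

(c) We argue as Iliopoulos and Malefaki (2013) did in the finite case. From (1),
$$\sigma^2_{IS}-\sigma^2_{\hat w}=2\langle B,GB\rangle+\int\frac{2\lambda^2}{1-\lambda}\,\nu(d\lambda)+\langle GB,p\,GB\rangle.$$
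All three terms are nonnegative. They vanish if $GB=0$, and otherwise the last one is positive. ∎

### A.6 Proof of Theorem 2

(a) For bounded $e$, take $H(Z_j,y)=a_j(y)\{e(X_j)-Ge(y)\}$ and $\varphi=1$. The hypotheses of Lemma 3 hold by (4). Moreover,
$$\frac{H_n(X_i)}{D_n(X_i)}=(\hat Ge)_i-Ge(X_i),\qquad\int H(Z_j,y)\,g(dy)=\eta_jMe(X_j).$$
Thus
$$C_n(e)=\frac1n\sum_{j=1}^n\{e(X_j)-Ge(X_j)-\eta_jMe(X_j)\}+o_P(n^{-1/2}).$$
Combining this with (2) and (17), we obtain
$$\hat h_{\hat w}+C_n(e)-\pi(h)=\frac1n\sum_{j=1}^n\psi_j(u_e,c_e)+o_P(n^{-1/2}),\tag{18}$$
where
$$u_e=B-Ge,\qquad c_e=GB+Me.$$
Since $\langle u_e,Mu_e\rangle+\langle c_e,c_e\rangle=\langle B,B\rangle+\langle e,Me\rangle$, formula (8) shows that $\psi_j(u_e,c_e)$ has variance (3). In the same way, $Q$ is the covariance matrix of the variables $\psi_j(-Ge_l,Me_l)$. On the span of $e_1,\ldots,e_m$, (3) is minimized by the coefficients $Q^{-1}b$, and its minimum is $\sigma_m^2$.

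We next show that $\hat b$ and $\hat Q$ are consistent. Say that random vectors $\phi_n$ *track* a bounded function $\phi$ if their entries are uniformly bounded and
$$\frac1n\sum_i|\phi_{n,i}-\phi(X_i)|\to0\quad\text{in probability}.$$
An equivalent requirement for bounded vectors is that $\phi_{n,I}-\phi(X_I)\to0$ in probability. Tracking is preserved by sums and products. The vector $\hat p$ tracks $p$, because
$$\hat p_i=\min\Big\{1,\ p(X_i)\,D_n(X_i)\,T_n(w)\,\frac{\kappa n}{\sum_j\xi_j}\Big\}.$$

If $\phi_n$ tracks $\phi$, then $\hat G\phi_n$ tracks $G\phi$. Indeed, $\hat G$ is stochastic, and $(\hat G\phi)_I-G\phi(X_I)\to0$ in probability by (9). In addition, for every $R$,
$$D_n(X_I)\,\big|\{\hat G(\phi_n-\phi)\}_I\big|\le\frac Rn\sum_j|\phi_{n,j}-\phi(X_j)|+\frac Cn\sum_ja_j(X_I)1\{a_j(X_I)>R\}.$$
By (9), the right side tends to zero in probability when $n\to\infty$ and then $R\to\infty$.

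The ergodic theorem now gives $\hat Q\to Q$ in probability. Since $\xi_1\{1+|h(X_1)|\}$ is integrable, it also gives
$$\hat b_l\to\pi\{f\,G(p\,Me_l)\}=b_l\quad\text{in probability}.$$
Hence $\hat h_m$ has the expansion (18) with the minimizing $e$, and its central limit theorem follows.

Denote the corresponding martingale difference by $\psi_j^{(m)}$. The function (3) is continuous on $L^2(g)$, so density of the span implies $\sigma_m^2\downarrow\sigma_*^2$. The $\psi_j^{(m)}$ are the residuals of $\psi_j(B,GB)$ after projection on an increasing sequence of subspaces. They therefore converge in $L^2$ to a stationary martingale difference $\psi_j^*$ with variance $\sigma_*^2$. It follows that
$$n^{1/2}\{\hat h_m-\pi(h)\}-n^{-1/2}\sum_{j\le n}\psi_j^*$$
tends to zero in probability when $n\to\infty$ and then $m\to\infty$. A diagonal argument gives the same convergence along some sequence $m_n\to\infty$.

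(b) The choice $e=0$ gives $\sigma^2(e)=\sigma^2_{\hat w}$. Because of the spectral gap, we may also take $e=-(\mathrm{Id}-G)^{-1}B$. Then $u_e=(\mathrm{Id}-G)^{-1}B$ and $c_e=-B$, so $\sigma^2(e)=\sigma^2_{MH}$ by (1) and (8).

For $e=p\,GB$, (3) gives $\sigma^2(e)\le\sigma^2_{\hat w}-\langle e,Me\rangle$. If $-1$ is not an eigenvalue, $\langle e,Me\rangle=0$ forces $e$ to be constant. Since $g(GB)=0$ and $p>0$, this implies $GB=0$. Conversely, if $GB=0$, the linear term in (3) vanishes and $\sigma_*^2=\sigma^2_{\hat w}$.

(c) Fix a bounded $u\ne0$, and let $d=p\,Gu/(1-p)$, which is bounded. The acceptance probability in the perturbed algorithm is $p(1+tGu)$. The log-likelihood ratio of $(Z_0,\ldots,Z_n,X_{n+1})$ is therefore
$$\sum_{j=0}^n\big[\log\{1+tu(X_{j+1})\}+(\xi_j-1)\log\{1-td(X_j)\}\big].$$
For $t=\tau n^{-1/2}$, Taylor's formula and the ergodic theorem turn this into
$$\tau n^{-1/2}\sum_{j=1}^n\zeta_j-\tfrac12\tau^2\langle u,\Lambda u\rangle+o_P(1),\qquad\zeta_j=\psi_j\Big(u,\frac{Gu}{1-p}\Big).$$
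By (8), $E\zeta_j^2=\langle u,\Lambda u\rangle$. The family is thus locally asymptotically normal with this information. The derivative of $\pi_t(h)$ at $t=0$ is $\pi(fu)=\langle B,u\rangle$.

By the convolution theorem of Hájek (1970), the limit law of a regular estimator is the convolution of $\mathcal N(0,\langle B,u\rangle^2/\langle u,\Lambda u\rangle)$ with another distribution. Bounded functions are dense in $L^2(g)$, and $\Lambda$ is bounded with $\Lambda\ge\mathrm{Id}$. Taking the supremum over $u$ shows that the limiting variance is at least $\langle B,\Lambda^{-1}B\rangle$.

For every $e$ we have $Mu_e+Gc_e=B$, so (8) gives $E\{\psi_j(u_e,c_e)\zeta_j\}=\langle B,u\rangle$. Passing to the limit, $E(\psi_j^*\zeta_j)=\langle B,u\rangle$. By Le Cam's third lemma, $\hat h_*$ is regular. In particular, $\sigma_*^2\ge\langle B,\Lambda^{-1}B\rangle$.

For the reverse inequality, take
$$u=\Lambda^{-1}B,\qquad c=\frac{Gu}{1-p},\qquad e=c-Gu.$$
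Then $Mu+Gc=\Lambda u=B$, from which $u_e=u$ and $c_e=c$. By (8), $\sigma^2(e)=\langle u,\Lambda u\rangle=\langle B,\Lambda^{-1}B\rangle$. ∎
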